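\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\Hh}{\mathbb{H}}
\DeclareMathOperator{\Arg}{Arg}
\DeclareMathOperator{\im}{Im}

\title{Bernoulli representations for infinite-server queueing models\\ with general service times, and the sharp threshold for gamma arrivals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask when the customer number of an infinite-server queue is a sum of independent Bernoulli variables for every service time distribution. For the initially empty discrete-time D-BMAP/G/$\infty$ model we prove this representation, at all times, for three classes of correlated arrivals: batch arrivals built from ordered phase transitions, renewal arrivals with nonnegative ribbon minors, and renewal arrivals generated by a variogram. For renewal arrivals with full support, the ribbon condition is necessary and sufficient for the representation to persist under conditioning on every partial record of the arrivals. We then pass to continuous time. For stationary renewal arrivals with gamma inter-arrival times of shape $\alpha$, the representation holds for every service time distribution (of finite mean, in steady state) if and only if $\alpha\geq2$.
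\end{abstract}

\section{Introduction}

Infinite-server queues with non-Poissonian input have been studied since the work of Tak\'acs on telephone traffic \cite{takacs}, and equations for their generating functions and moments are available for renewal and batch Markovian arrivals \cite{liu,masuyama}. They also serve as models of gene expression, in which customers are mRNA molecules and service times are molecular lifetimes \cite{szavits}. Regular arrivals are of particular interest there, because multi-step production leads to the sub-Poissonian fluctuations seen in experiments \cite{weidemann}.

For Poisson input, the customer number is Poissonian whatever the service time distribution is. For other inputs, the exact formulas rarely reveal what kind of distribution they describe. Liao and Li \cite{liao} recently expressed the generating function of the discrete-time D-BMAP/G/$\infty$ model, whose input is a discrete-time batch Markovian arrival process (D-BMAP), as an ordered product of matrices. For discrete-time M/M/$\infty$ the matrices are scalars, and they concluded that the customer number is a sum of independent Bernoulli variables, hence sub-Poissonian. In that example the arrivals themselves are independent. For correlated arrivals the matrices do not commute, and no factorization is visible.

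In discrete time with bounded batches, a Bernoulli representation means that the generating polynomial has only real zeros. The standard sufficient conditions are that the input be Hermitian determinantal \cite{hough} or strongly Rayleigh \cite{bbl}. They force negative correlations, so they already exclude periodic arrivals and three-stage Erlang arrivals. Other results count arrivals without any service mechanism. Ghosh, Liggett and Pemantle \cite{glp} proved that $X\mapsto\lfloor X/k\rfloor$ preserves real-rootedness. Br\"and\'en and Saud Maia Leite \cite{branden} proved that chain polynomials of totally nonnegative unit triangular matrices are real-rooted. This covers the number of steps of a renewal bridge with P\'olya frequency increments, and it is the result closest to ours. Beyond total positivity, real zeros are known for particular functions, including Mittag-Leffler functions \cite{popov} and, by a recent theorem of Kabluchko and Marynych \cite{km}, the Le Roy function $\sum_n x^n/(n!)^\alpha$ with $\alpha\geq2$.

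In this paper we show that the Bernoulli representation holds, for all service time distributions at once, for three classes of correlated input (Theorem \ref{thm1}). The proofs use a single property of the service mechanism: older customers are less likely to be present than younger ones. For renewal input with full support we characterize when the representation also holds conditionally on partial observations of the arrivals (Theorem \ref{thm2}). The sufficient conditions for renewal input have continuous-time versions (Theorem \ref{thm3}), and together they settle the case of stationary gamma arrivals. There the representation holds for all service time distributions exactly when the shape parameter is at least $2$, whether or not it is an integer (Theorem \ref{thm4}). The theorem on the Le Roy function is recovered as a limit of the special case of exponential service.

Section 2 describes the model and the three classes of arrivals. Section 3 develops the two tools of the paper, a sector argument and an energy inequality. Section 4 contains the main results, and Section 5 gives examples. A determinant lemma is proved in the appendix.

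\section{Discrete-time D-BMAP/G/$\infty$ and Bernoulli sums}

Let $A_n$ be the number of arrivals in slot $n=1,2,\dots$. The arrivals form a D-BMAP with matrix generating function $D(z)=\sum_l\mathbf D_lz^l$ and initial phase distribution $\mathbf p_0$. Service times are independent copies of a variable $Y$, independent of the arrivals, and $\Phi(s)=\Pp(Y>s)$. The system is empty at time $0$, and $N(t)$ is the customer number at time $t$.

A customer who arrives in slot $n\leq t$ is present at time $t$ with probability $\varphi_n=\Phi(t-n)$. Conditioning on the arrivals gives the product formula of \cite{liao},
\begin{equation}\label{product}
G(z,t)=\E z^{N(t)}=\E\prod_{n=1}^t w_n^{A_n}=\mathbf p_0D(w_1)\cdots D(w_t)\bm1^T,\qquad w_n=1+\varphi_n(z-1).
\end{equation}
We use only that $0\leq\varphi_1\leq\dots\leq\varphi_t\leq1$, so the convention for counting customers at slot boundaries is immaterial.

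\begin{definition}
A random variable is an \emph{extended Bernoulli sum} if its generating function is
\begin{equation}\label{bern}
e^{a(z-1)}\prod_{i\geq1}\bigl[1+\beta_i(z-1)\bigr],\qquad a\geq0,\quad 0\leq\beta_i\leq1,\quad\sum_i\beta_i<\infty.
\end{equation}
It is a \emph{Bernoulli sum} if $a=0$.
\end{definition}

A bounded nonnegative integer variable is a Bernoulli sum exactly when its generating polynomial has no zero in $\Hh=\{z:\im z>0\}$. Extended Bernoulli sums are closed under convergence in distribution. Indeed, the value of \eqref{bern} at $z=1/2$ is at most $e^{-m/2}$, where $m$ is the mean, so the means of a convergent sequence are bounded by some $C$. Order the $\beta_i$ decreasingly and pass to a subsequence along which the mean and each $\beta_i$ converge. Since $\sum_{i>k}\beta_i^2\leq C^2/k$, the limit again has the form \eqref{bern}.

Our first class of arrivals allows batches and need not be renewal.

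\begin{definition}
An \emph{ordered step} on the phases $1,\dots,K$ is a matrix $B(z)=\mathbf A+z\,\mathbf e_K^T\mathbf b$, where $\mathbf e_K=(0,\dots,0,1)$, the matrix $B(1)$ is stochastic, and the $(K+1)\times K$ matrix obtained by placing the row $\mathbf b$ above $\mathbf A$ has nonnegative entries and nonnegative $2\times2$ minors. A D-BMAP is \emph{ordered} if $D(z)$ is a finite product of ordered steps.
\end{definition}

The other two classes consist of renewal arrivals. Let the inter-arrival time $X\geq1$ have probability mass function $f$, with $f(j)=0$ for $j\leq0$. This is a D-BMAP whose phase is the time since the last arrival, and the initial phase may have any distribution. We write $f_s(r)=f(r-s)$.

\begin{definition}
A \emph{ribbon} of length $k\geq0$ is a sequence $R=(s_1,r_1,\dots,s_k,r_k,r_{k+1})$ with
\[
s_1<r_1\leq s_2<r_2\leq\dots\leq s_k<r_k\leq r_{k+1}.
\]
Its first entry is denoted by $\min R$. For a function $g$ let
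\[
E_R(g)=\det\bigl[\,g(r_i),\ f_{s_1}(r_i),\ \dots,\ f_{s_k}(r_i)\,\bigr]_{i=1}^{k+1}.
\]
A function $f$ on $\mathbb Z$ or $\mathbb R$ that vanishes on $(-\infty,0]$ is \emph{ribbon-positive} if $E_R(f_s)\geq0$ for every ribbon $R$ and every $s<\min R$.
\end{definition}

For $R=(r)$ we have $E_R(g)=g(r)$. If $s<r\leq\min R$, then $(s,r,R)$ is a ribbon, and expansion along the first row gives
\begin{equation}\label{expand}
E_{(s,r,R)}(g)=g(r)E_R(f_s)-f_s(r)E_R(g).
\end{equation}
P\'olya frequency sequences and functions that vanish on $(-\infty,0]$ are ribbon-positive, since all their Toeplitz minors are nonnegative. They include the laws of $1$ plus a sum of independent Bernoulli, geometric and Poisson variables, and the densities of sums of independent exponential variables \cite{karlin}. The next lemma, proved in the appendix, supplies many more examples.

\begin{lemma}\label{le1}
A pointwise product of ribbon-positive functions is ribbon-positive. The function $s_+^\gamma=\max(s,0)^\gamma$ is ribbon-positive on $\mathbb R$ for every real $\gamma\geq2$.
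\end{lemma}

\begin{definition}
A \emph{variogram} on $\mathbb Z$ or $\mathbb R$ is an even real function $\psi$ with $\psi(0)=0$ such that $\sum_{i,j}b_ib_j\psi(x_i-x_j)\leq0$ for all finite families of points $x_i$ and real numbers $b_i$ with $\sum_ib_i=0$. An inter-arrival distribution is of \emph{variogram type} if, for some $0<q<1$ and some variogram $\psi$ on $\mathbb Z$,
\begin{equation}\label{vario}
f(j)=q^j\kappa(j),\qquad\kappa(j)=\sum_{i=1}^j\bigl[\psi(i-1)+\psi(i)\bigr],\qquad j\geq1.
\end{equation}
\end{definition}

We recall from \cite{berg} that variograms are nonnegative and form a convex cone, which contains $1-\cos\omega x$ and $|x|^\delta$ for $0<\delta\leq2$, and that $\sqrt\psi$ is subadditive. In particular, $\psi(1)>0$ in \eqref{vario}.

\section{Sector dynamics and an energy inequality}

For $z\in\Hh$, the argument of $1+\varphi(z-1)$ increases with $\varphi\geq0$. Hence the weights in \eqref{product} are nonzero and satisfy
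\begin{equation}\label{args}
w_n=|w_n|e^{\mathrm i\theta_n},\qquad0\leq\theta_1\leq\dots\leq\theta_t<\pi.
\end{equation}

\begin{definition}
For $a\neq0$ and $0\leq\theta<\pi$, the set $S(a,\theta)=\{\rho ae^{\mathrm i\tau}:\rho\geq0,\ 0\leq\tau\leq\theta\}$ is a \emph{sector} of opening $\theta$. For complex numbers $a,b$ we put $[a,b]=\im(\bar ab)$.
\end{definition}

A sector is closed under sums, and a sum of its elements vanishes only if every term vanishes. The bracket is antisymmetric and bilinear over $\mathbb R$. For nonzero $a,b$ in a common sector, $[a,b]\geq0$ says that the argument of $b$ is at least that of $a$. Thus, if $a\neq0$ and $b$ lie in a sector of opening at most $\theta$ and $[a,b]\geq0$, then $b\in S(a,\theta)$. Every $b\in S(a,\theta)$ satisfies $[b,e^{\mathrm i\theta}a]\geq0$. Arguments of this kind are a geometric form of the classical method of interlacing zeros.

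\begin{lemma}\label{le2}
Let $\mathcal K_\theta$ be the set of nonzero row vectors $\mathbf v\in\mathbb C^K$ whose entries lie in a sector of opening $\theta$ and satisfy $[v_k,v_i]\geq0$ for $i<k$. If $B$ is an ordered step and $w\neq0$ has argument $\theta\in[0,\pi)$, then $\mathcal K_\theta B(w)\subset\mathcal K_\theta$.
\end{lemma}

\begin{proof}
Put $v_0=wv_K$. If $v_K\neq0$, all entries of $\mathbf v$ lie in $S(v_K,\theta)$, and $v_0$ lies on the upper edge of this sector. If $v_K=0$, then $v_0=0$. In both cases $v_0,\dots,v_K$ lie in a sector of opening $\theta$, and $[v_k,v_i]\geq0$ for $0\leq i<k\leq K$.

Let $M$ be the matrix with $\mathbf b$ above $\mathbf A$, so that $\mathbf v'=\mathbf vB(w)=(v_0,\dots,v_K)M$. The entries of $\mathbf v'$ lie in the same sector. They do not all vanish, because no cancellation occurs in a sector and $B(1)$ has no zero row. Finally, for $j<l$,
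\[
[v'_l,v'_j]=\sum_{i<k}\bigl(M_{ij}M_{kl}-M_{il}M_{kj}\bigr)[v_k,v_i]\geq0.\qedhere
\]
\end{proof}

For renewal arrivals we follow the time of the next arrival instead of the phase. If the initial phase equals $j$ with probability $p_j$, put $h_{-j}=p_j/\Pp(X>j)$, with $h_{-j}=0$ when $p_j=0$. Given complex weights $w_1,\dots,w_t$, define
\begin{equation}\label{rec}
g_1=\sum_{s\leq0}h_sf_s,\qquad g_{n+1}=g_n+h_nf_n,\qquad h_n=w_ng_n(n)\quad(1\leq n\leq t).
\end{equation}
By the renewal property, for $r\geq n$ the number $g_n(r)$ is the expectation of $\prod_{1\leq i<n}w_i^{A_i}$ on the event that the first arrival at or after slot $n$ occurs in slot $r$. Therefore
\begin{equation}\label{sum}
\E\prod_{n=1}^tw_n^{A_n}=\sum_{r>t}g_{t+1}(r).
\end{equation}
For $n<r\leq\min R$, bilinearity of the bracket and Eq.~\eqref{expand} give
\begin{equation}\label{bracket}
\bigl[g_{n+1}(r),E_R(g_{n+1})\bigr]=\bigl[g_n(r),E_R(g_n)\bigr]+\bigl[E_{(n,r,R)}(g_n),\,w_ng_n(n)\bigr].
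\end{equation}
This identity explains why ribbons are the relevant minors: the bracket for one ribbon is driven by a ribbon that is one step longer.

\begin{lemma}\label{le3}
Let $f$ be ribbon-positive and let the weights satisfy \eqref{args}, where $|w_n|=0$ is allowed. Let $g_n^*$ be defined by \eqref{rec} with the weights $|w_n|$. Then the numbers $g_{t+1}(r)$, $r>t$, lie in a common sector, and $g_{t+1}(r)=0$ if and only if $g^*_{t+1}(r)=0$.
\end{lemma}

\begin{proof}
Set $\theta_0=0$. We prove the following statements by induction on $n=1,\dots,t+1$.
\begin{enumerate}
\item[(a)] The numbers $E_R(g_n)$ with $\min R\geq n$ lie in a sector of opening $\theta_{n-1}$.
\item[(b)] $[g_n(r),E_R(g_n)]\geq0$ whenever $n\leq r\leq\min R$.
\item[(c)] For $r\geq n$, we have $g_n(r)=0$ if and only if $g_n^*(r)=0$.
\end{enumerate}
For $n=1$ all these numbers are real and nonnegative, and $g_1=g_1^*$.

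Assume the statements for $n$. If $g_n(n)=0$, then $g_{n+1}=g_n$ and $g^*_{n+1}=g_n^*$, so there is nothing to prove. Otherwise, (a) and the case $r=n$ of (b) show that all $E_R(g_n)$ with $\min R\geq n$ lie in $S=S(g_n(n),\theta_n)$. For $\min R>n$ we have
\[
E_R(g_{n+1})=E_R(g_n)+w_ng_n(n)E_R(f_n).
\]
Both terms lie in $S$, since $E_R(f_n)\geq0$. This proves (a) for $n+1$, and taking $R=(r)$ proves (c). In Eq.~\eqref{bracket}, the first term on the right is nonnegative by (b). The second is nonnegative because $E_{(n,r,R)}(g_n)\in S$ and $w_ng_n(n)$ lies on the upper edge of $S$. This proves (b) for $n+1$.
\end{proof}

Distributions of variogram type need not be ribbon-positive, and we treat them on the real axis. Let $f$ be given by \eqref{vario}, with $\kappa(j)=0$ for $j\leq0$. For the rest of this section we assume that
\begin{equation}\label{generic}
0<\varphi_1<\dots<\varphi_t,\quad\text{and only finitely many }h_s\text{ are nonzero}.
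\end{equation}
Write $u=z-1$, so that $w_n=1+\varphi_nu$, and put $H_s=q^{-s}h_s$. For $1\leq T\leq t$ and $r\in\mathbb Z$ define
\[
d^T_r=\sum_{s\leq\min(T,r)}\psi(r-s)H_s,\qquad y^T_r=\sum_{i\leq r}d^T_i.
\]
Since $\psi(0)=0$, these quantities do not depend on $T$ as long as $T\geq r-1$, and we then omit the superscript. By \eqref{vario} and \eqref{rec}, for $r\geq1$ and $1\leq n\leq t$,
\begin{equation}\label{y}
y^T_r+y^T_{r-1}=\sum_{s\leq T}\kappa(r-s)H_s=q^{-r}g_{T+1}(r),\qquad H_n=w_n(y_n+y_{n-1}).
\end{equation}
As $\psi(1)>0$, the number $y_1$ is a positive constant. By induction, $y_n$ is a polynomial in $u$ of degree $n-1$, with nonnegative coefficients and positive constant term, for $1\leq n\leq t+1$.

\begin{lemma}\label{le4}
Assume \eqref{vario} and \eqref{generic}, and let $2\leq T\leq t$. At every real zero $u$ of $y_T$, we have $y_{T-1}\,y^T_r<0$ for all $r>T$.
\end{lemma}

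\begin{proof}
Necessarily $u<0$, so $w_1>w_2>\dots>w_t$. If $w_1,\dots,w_{T-1}$ were all nonnegative, we would have $y_T\geq y_1>0$. Hence there is a first index $\nu<T$ with $w_\nu<0$. For $n<\nu$ both $H_n$ and $d_n$ are nonnegative, and $y_\nu\geq y_1>0$. Using $d_n=y_n-y_{n-1}$, Eq.~\eqref{y} and $y_T=0$, we obtain
\begin{equation}\label{energy}
\sum_{n\leq T}d_nH_n\geq\sum_{n=\nu}^Tw_n\bigl(y_n^2-y_{n-1}^2\bigr)=-w_\nu y_{\nu-1}^2+\sum_{n=\nu}^{T-1}(w_n-w_{n+1})y_n^2>0.
\end{equation}

Now fix $r\geq T$ and put $H=\sum_{n\leq T}H_n$. Apply the variogram inequality to the coefficients $H_n$ at the points $n\leq T$, together with the coefficient $-H$ at the point $r$. This gives
\[
\sum_{n\leq T}d_nH_n=\frac12\sum_{i,j\leq T}\psi(i-j)H_iH_j\leq H\,d^T_r.
\]
Together with \eqref{energy}, it shows that the numbers $d^T_r$, $r\geq T$, are nonzero and have a common sign. The lemma follows because $d^T_T=-y_{T-1}$ and $y^T_r=d^T_{T+1}+\dots+d^T_r$.
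\end{proof}

The summation by parts in \eqref{energy} is a discrete relative of Sonin's energy argument for differential equations with a monotone coefficient \cite[Section 7.31]{szego}. It is the step at which the monotonicity of $\Phi$ is used.

\section{Main Results}

\begin{theorem}\label{thm1}
Consider the initially empty D-BMAP/G/$\infty$ model, and suppose that the input is
\begin{enumerate}
\item[(i)] an ordered D-BMAP, or
\item[(ii)] a renewal process with ribbon-positive inter-arrival distribution, or
\item[(iii)] a renewal process with inter-arrival distribution of variogram type.
\end{enumerate}
Then $N(t)$ is a Bernoulli sum for every $t$, every initial phase distribution and every service time distribution.
\end{theorem}

\begin{proof}
In each case $G(z,t)$ is a polynomial in $z$.

(i) Let $z\in\Hh$. We have $\mathbf p_0\in\mathcal K_0$, and the sets $\mathcal K_\theta$ increase with $\theta$. By \eqref{args} and Lemma \ref{le2}, the vector $\mathbf p_0D(w_1)\cdots D(w_t)$ belongs to $\mathcal K_{\theta_t}$. The sum of its entries, which is $G(z,t)$, is therefore nonzero.

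(ii) Let $z\in\Hh$. Since $\sum_{r>t}g^*_{t+1}(r)=\E\prod_n|w_n|^{A_n}>0$, Lemma \ref{le3} and Eq.~\eqref{sum} give $G(z,t)\neq0$.

(iii) The polynomial $G$ has degree at most $t$, and real-rootedness is preserved under limits. We may therefore assume \eqref{generic} and $t\geq2$. We claim that, for $2\leq T\leq t$, the polynomial $y_T$ has zeros $0>x_1>\dots>x_{T-1}$, and that $y_{T-1}(x_i)$ has sign $(-1)^{i-1}$.

This is clear for $T=2$. Suppose it holds for some $T<t$, and put $x_0=0$ and $x_T=-\infty$. By Lemma \ref{le4}, the polynomial $y_{T+1}$ has sign $(-1)^i$ at $x_i$ for $1\leq i<T$. The same holds for $i=0$ and, since its degree is $T$, near $x_T$. Thus $y_{T+1}$ has a zero in each interval $(x_i,x_{i-1})$, $1\leq i\leq T$. On this interval $y_T$ has sign $(-1)^{i-1}$, which proves the claim.

Now let $x_1>\dots>x_{t-1}$ be the zeros of $y_t$. By Eqs.~\eqref{sum} and \eqref{y},
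\[
G(1+u,t)=\sum_{r>t}q^r\bigl(y^t_r+y^t_{r-1}\bigr).
\]
By Lemma \ref{le4} this has sign $(-1)^i$ at $u=x_i$, and it equals $1$ at $u=0$. Hence $G$ has at least $t-1$ real zeros. A real polynomial of degree at most $t$ with this property has no nonreal zero.
\end{proof}

The ribbon condition has an exact probabilistic meaning, which we now describe.

\begin{definition}
Let $c_1,\dots,c_t\in[0,1]$. Suppose that an arrival in slot $n$ is missed by an observer with probability $c_n$ and recorded otherwise, independently of everything else. The set of slots in $\{1,\dots,t\}$ with a recorded arrival is called a \emph{partial record}.
\end{definition}

\begin{theorem}\label{thm2}
For the initially empty discrete-time queue with renewal input, consider the following statements.
\begin{enumerate}
\item[(A)] The inter-arrival distribution $f$ is ribbon-positive.
\item[(B)] For all $t$, all initial phase distributions, all service time distributions and all $c_1,\dots,c_t$, the variable $N(t)$ is a Bernoulli sum conditionally on each partial record of positive probability.
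\end{enumerate}
Then (A) implies (B). If $f(j)>0$ for all $j\geq1$, then (A) and (B) are equivalent.
\end{theorem}

\begin{proof}
Assume (A), and let $L$ be a record of positive probability. The conditional generating function is proportional to
\[
\prod_{n\in L}w_n\cdot\E\Bigl[\prod_{n\in L}A_n\prod_{n\notin L}(c_nw_n)^{A_n}\Bigr].
\]
By the renewal property, the expectation splits at the recorded slots. After a shift of time, each factor has the form $g_{T+1}(T+1)$ or $\sum_{r>T}g_{T+1}(r)$, computed with the weights $c_nw_n$. For $z\in\Hh$ these weights satisfy \eqref{args}. Each factor becomes positive when they are replaced by their moduli, because $L$ has positive probability. By Lemma \ref{le3} no factor vanishes, and (B) follows.

Now assume (B) and $f(j)>0$ for all $j\geq1$. In \eqref{rec} take $g_1=f_0$ and $w_n=c_nz$. Apply (B) with initial phase $0$, service time $Y\equiv t$, $c_t=0$ and the record $\{t\}$. It shows that $g_t(t)$ has only negative zeros as a polynomial in $z$. By rescaling $z$, this holds for all $c_n\geq0$. Setting $c_n=\dots=c_{r-1}=0$, we see that every $g_n(r)$ with $r\geq n$ has only negative zeros. Its degree is the number of indices $i<n$ with $c_i>0$.

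Write $S_n=S(g_n(n),\Arg z)$. We prove the following statement by induction on $k$.
\begin{quote}
$(I_k)$ For all $c_i\geq0$, $z\in\Hh$, ribbons $R$ of length $k$ and $1\leq n\leq r\leq\min R$, we have $E_R(g_n)\in S_n$ and $[g_n(r),E_R(g_n)]\geq0$.
\end{quote}
For $n=1$ it says that the real number $E_R(f_0)$ is nonnegative, so by translation it implies (A).

\emph{Proof of $(I_0)$.} We use induction on $n$, the case $n=1$ being clear. Assume the statement for $n$ and put $g=g_{n+1}$. By \eqref{rec}, $g(r)\in S_n$ for all $r>n$. For $n<r<r'$, the ratio $\rho=g(r')/g(r)$ therefore avoids $(-\infty,0]$ on $\Hh$, and $\Arg\rho$ is a bounded harmonic function there.

If $c_{n+1}=\dots=c_{r-1}=0$, then $g_{r+1}(r')=g(r')+c_rzf(r'-r)g(r)$. This is nonzero on $\Hh$ for every $c_r\geq0$, so $\Arg\rho-\Arg z$ never equals $-\pi$. It tends to $0$ at the positive axis, hence $\Arg\rho>\Arg z-\pi$ throughout $\Hh$. Thus $\Arg\rho$ has a nonnegative lower limit at every nonzero real point. The maximum principle for bounded harmonic functions gives $\Arg\rho\geq0$, that is, $[g(r),g(r')]\geq0$. Taking $r=n+1$ yields $g(r')\in S_{n+1}$.

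\emph{Proof that $(I_k)$ implies $(I_{k+1})$.} Let $Q=(n,r,R)$ be a ribbon of length $k+1$ with $n\geq1$. By $(I_k)$, the left side of Eq.~\eqref{bracket} is nonnegative. Letting $c_n\to\infty$, we get $[E_Q(g_n),zg_n(n)]\geq0$. Hence the real rational function
\[
F(z)=\frac{E_Q(g_n)}{z\,g_n(n)}
\]
has nonpositive imaginary part on $\Hh$. It vanishes at infinity, and its poles lie in $(-\infty,0]$. Consequently $F(z)=\sum_ja_j/(z+b_j)$ with $a_j,b_j\geq0$. Each $z/(z+b_j)$ has argument in $[0,\Arg z]$, so
\begin{equation}\label{edge}
E_Q(g_n)\in S_n\qquad\text{when }n=\min Q.
\end{equation}
Taking all $c_i=0$ and translating, we obtain $E_Q(f_s)\geq0$ for all ribbons $Q$ of length $k+1$ and all $s<\min Q$. In particular, $(I_{k+1})$ holds for $n=1$.

Suppose it holds for some $n$. Let $Q$ have length $k+1$, let $n<r\leq n'=\min Q$, and put $g=g_{n+1}$. By \eqref{rec} and $E_Q(f_n)\geq0$, the numbers $g(r)$, $g(n')$ and $E_Q(g)$ all lie in $S_n$. We have $[g(r),g(n')]\geq0$ by $(I_0)$. We also have $[g(n'),E_Q(g)]\geq0$, by \eqref{edge} with $c_{n+1}=\dots=c_{n'-1}=0$. Since $g(n')\neq0$, it follows that $[g(r),E_Q(g)]\geq0$. Taking $r=n+1$ gives $E_Q(g)\in S_{n+1}$, and the induction is complete.
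\end{proof}

We next turn to the continuous-time GI/G/$\infty$ model. The arrival epochs $0<\tau_1<\tau_2<\cdots$ form a stationary renewal process with inter-arrival density $f$, and the system is empty at time $0$. We allow $t=\infty$ when $\E Y<\infty$. In that case $N(\infty)$ denotes the steady-state customer number, which is the limit in distribution of $N(t)$.

\begin{theorem}\label{thm3}
Suppose that, for some $C,c>0$, either
\begin{enumerate}
\item[(i)] $f$ is ribbon-positive on $\mathbb R$, continuous on $(0,\infty)$, and $f(s)\leq Ce^{-cs}$, or
\item[(ii)] $f(s)=e^{-cs}\int_0^s\psi(x)\,dx$ for $s>0$, where $\psi$ is a continuous variogram on $\mathbb R$.
\end{enumerate}
Then $N(t)$ is an extended Bernoulli sum for every $t\in(0,\infty]$ and every service time distribution, of finite mean if $t=\infty$.
\end{theorem}

\begin{proof}
By closure under limits, it suffices to treat $t<\infty$. Let $\varepsilon=t/\ell$ with $\ell$ a large integer. Let $X_\varepsilon$ have mass function on $j\geq1$ proportional to
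\[
f(\varepsilon j)\quad\text{in case (i)},\qquad\frac\varepsilon2e^{-c\varepsilon j}\sum_{i=1}^j\bigl[\psi(\varepsilon i-\varepsilon)+\psi(\varepsilon i)\bigr]\quad\text{in case (ii)}.
\]
This distribution is ribbon-positive in case (i) and of variogram type in case (ii). Subadditivity of $\sqrt\psi$ gives $\psi(x)=O(1+x^2)$. In both cases, dominated convergence shows that $\varepsilon X_\varepsilon$ converges in distribution to the law with density $f$, and that the means converge. Hence the rescaled stationary delays converge as well. We may thus couple the epochs $\tau^\varepsilon_i$ of the stationary discrete processes so that $\varepsilon\tau_i^\varepsilon\to\tau_i$ almost surely for all $i$.

By Theorem \ref{thm1} with $\varphi_n=\Phi(t-\varepsilon n)$, $1\leq n\leq\ell$, the function
\[
\E\prod_{\varepsilon\tau_i^\varepsilon\leq t}\bigl[1+\Phi(t-\varepsilon\tau^\varepsilon_i)(z-1)\bigr]
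\]
generates a Bernoulli sum. Each $\tau_i$ has a density, $\tau_i\to\infty$, and $\Phi$ has at most countably many jumps. For $0\leq z\leq1$, bounded convergence therefore shows that this function tends to $\E z^{N(t)}$.
\end{proof}

Neither condition of Theorem \ref{thm3} is used alone in our last result. Their ranges overlap, and together they give the exact threshold for gamma arrivals.

\begin{theorem}\label{thm4}
Let the input be a stationary renewal process with gamma inter-arrival times of shape $\alpha>0$, and fix $t\in(0,\infty]$. Then $N(t)$ is a Bernoulli sum for every service time distribution, of finite mean if $t=\infty$, if and only if $\alpha\geq2$. If $\alpha<2$ and $\alpha\neq1$, then for all sufficiently short constant service times $N(t)$ is not even an extended Bernoulli sum.
\end{theorem}

\begin{proof}
Rescaling time, we take $f(s)=s^{\alpha-1}e^{-s}/\Gamma(\alpha)$ for $s>0$.

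\emph{Sufficiency.} For $\alpha=2$ the density is a P\'olya frequency function. For $2<\alpha\leq4$ it satisfies condition (ii) of Theorem \ref{thm3}, with $\psi(x)$ proportional to $|x|^{\alpha-2}$. For $\alpha\geq3$ it is proportional to the product of $s_+^{\alpha-1}$ and an exponential density, so it is ribbon-positive by Lemma \ref{le1}. Hence $\E z^{N(t)}$ has the form \eqref{bern} for all $\alpha\geq2$, and it remains to show that $a=0$.

Seen backwards from the observation time, the arrivals form a stationary renewal process whose hazard rate is at most $1$. Let $J$ be the number of arrivals of age at most $L$, where $L\leq t$ is finite. Given these arrivals, the older ones can be coupled with a subset of a unit-rate Poisson process. Therefore, for $z\geq1$,
\[
e^{a(z-1)}\leq\E z^{N(t)}\leq\E z^{J}\cdot\exp\Bigl((z-1)\int_L^t\Phi(s)\,ds\Bigr).
\]
Since $\Pp(J>n)\leq L^{\alpha n}/\Gamma(\alpha n+1)$, the entire function $\E z^J$ has order at most $1/\alpha<1$. Letting $z\to\infty$ gives $a\leq\int_L^t\Phi$, and letting $L\to t$ gives $a=0$.

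\emph{Necessity.} Take a constant service time $d<t$, so that $N=N(t)$ is the number of arrivals in an interval of length $d$. For $\alpha=1$ it is Poissonian with positive mean. Its generating function has no zero, so it is not a Bernoulli sum.

For general $\alpha$, the first arrival in the interval has density $\Pp(X>s)/\alpha$, and the sum of the next $n$ inter-arrival times is gamma with shape $\alpha n$. Consequently, for every $n\geq0$,
\begin{equation}\label{small}
\Pp(N\geq n+1)\leq\frac{d^{\alpha n+1}}{\alpha\,\Gamma(\alpha n+2)},\qquad\Pp(N=n+1)\sim\frac{d^{\alpha n+1}}{\alpha\,\Gamma(\alpha n+2)}\quad\text{as }d\to0.
\end{equation}
If $\alpha<1$, then $\E N(N-1)\geq2\Pp(N=2)>(d/\alpha)^2=(\E N)^2$ for small $d$. This is impossible for an extended Bernoulli sum.

If $1<\alpha<2$, then \eqref{small} gives, locally uniformly in $x\in\mathbb C$,
\[
\alpha d^{\alpha-1}\,\E\bigl(x/d^\alpha\bigr)^N\longrightarrow x\,\mathcal E(x),\qquad\mathcal E(x)=\sum_{n\geq0}\frac{x^n}{\Gamma(\alpha n+2)}.
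\]
The Mittag-Leffler function $\mathcal E$ is transcendental of order $1/\alpha<1$, so it has infinitely many zeros. It is positive on $[0,\infty)$, and the classical expansion for $\alpha<2$ gives $\mathcal E(-x)\sim1/(\Gamma(2-\alpha)x)$ as $x\to+\infty$ \cite{gorenflo}. Thus only finitely many of its zeros are real. By Hurwitz's theorem, $\E z^N$ has a nonreal zero for all small $d$, so it does not have the form \eqref{bern}.
\end{proof}

\section{Examples}

We first recall what the representation says about the distribution $p_k=\Pp(N(t)=k)$; see \cite{pitman} for a survey. If $N(t)$ is a Bernoulli sum with mean $m>0$ and variance $\sigma^2$, then
\[
kp_k^2\geq(k+1)p_{k-1}p_{k+1},\qquad\frac{\sigma^2}{m}=1-\frac{\sum_i\beta_i^2}{m}<1,\qquad\Pp\bigl(|N(t)-m|\geq x\bigr)\leq2e^{-x^2/(2\sigma^2+2x/3)}
\]
for $k\geq1$ and $x>0$. Under the assumptions of Theorem \ref{thm1}, or of Theorem \ref{thm4} with $\alpha\geq2$, no service time distribution can therefore make the customer number bimodal or super-Poissonian.

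\medskip
\noindent\textbf{Multi-step production.} For $K=1$ an ordered step is $1-p+pz$, and we recover the example of \cite{liao}. For general $K$, let $\mathbf b=(b_1,0,\dots,0)$, and let $\mathbf A$ be tridiagonal with $\mathbf A_{ii}\mathbf A_{i+1,i+1}\geq\mathbf A_{i,i+1}\mathbf A_{i+1,i}$. This describes a chain of reversible preparation stages, followed by a stage that releases a customer and restarts the chain. It is an ordered step. Several such steps per slot, possibly with different parameters, produce correlated batch arrivals, and Theorem \ref{thm1} applies to all of them. In continuous time, Theorem \ref{thm3} covers every inter-arrival time that is a finite sum of independent exponential stages.

\medskip
\noindent\textbf{The role of the survival function.} Let one customer arrive in every second slot, with a uniformly random initial phase. This input is an ordered D-BMAP with $K=2$. If the arrivals in slots $1,2,3$ were retained with probabilities $1,0,1$, the generating function would be $(1+z^2)/2$. Thus Theorem \ref{thm1} fails for general independent thinning, and the monotonicity of $\Phi$ is essential.

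\medskip
\noindent\textbf{Log-concavity is neither necessary nor sufficient.} The gamma densities with $1<\alpha<2$ are log-concave, but the representation fails for them by Theorem \ref{thm4}. In the other direction, the density proportional to $e^{-cs}(s-\sin s)$ is not log-concave, although it is covered by Theorem \ref{thm3}.

For a discrete example, take $\psi(j)$ proportional to $1-\cos(2\pi j/3)$. Then $\kappa(1),\kappa(2),\dots$ is proportional to $1,3,4,5,7,\dots$, and $E_{(1,4,5)}(f_0)=f(4)^2-f(3)f(5)<0$. By Theorems \ref{thm1} and \ref{thm2}, the customer number is always a Bernoulli sum, but it loses this property under some partial record. So the conditioning in Theorem \ref{thm2} cannot be omitted. We do not have a characterization of the unconditional property for general renewal input.

\medskip
\noindent\textbf{Exponential service.} Take gamma arrivals with shape $\alpha\geq2$ and unit scale, and exponential service times with mean $b$. Tak\'acs' formula for the binomial moments of GI/M/$\infty$ \cite{takacs} reads
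\[
\E\binom{N(\infty)}{n}=\frac{b}{\alpha n}\prod_{j=1}^{n-1}\frac{b^\alpha}{(j+b)^\alpha-b^\alpha},\qquad n\geq1.
\]
By Theorem \ref{thm4}, $\E(1+u)^{N(\infty)}$ is a locally uniform limit of real-rooted polynomials in $u$, and hence so is its derivative. Therefore the entire function
\[
\sum_{n\geq0}\frac{x^n}{\prod_{j=1}^n\bigl[(j+b)^\alpha-b^\alpha\bigr]}
\]
has only negative zeros for all $\alpha\geq2$ and $b>0$. Letting $b\to0$ recovers the theorem of Kabluchko and Marynych \cite{km} that $\sum_nx^n/(n!)^\alpha$ has only negative zeros for $\alpha\geq2$.

\appendix
\section{Proof of Lemma \ref{le1}}

\emph{Products.} The argument is the inclusion--exclusion relation between flag $f$- and $h$-vectors (compare \cite[Theorem 5.12]{branden}), and it parallels the intersection of independent one-dependent processes \cite{bdf}. Fix a ribbon $R$ of length $k$ and $s_0<\min R$. For $I\subset\{1,\dots,k\}$ let
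\[
\pi_f(I)=\prod_{i\in I}f(r_i-s_i)\prod_{(i,j)}f(r_j-s_i),
\]
where the second product runs over consecutive elements $i<j$ of $\{0,\dots,k+1\}\setminus I$. Iterating Eq.~\eqref{expand} gives $E_R(f_{s_0})=\sum_I(-1)^{|I|}\pi_f(I)$. Let $R\setminus I$ be the ribbon obtained by deleting the pairs $(s_i,r_i)$, $i\in I$. For ribbon-positive $f$, the same expansion gives
\[
\eta_f(I):=\sum_{J\supset I}(-1)^{|J\setminus I|}\pi_f(J)=E_{R\setminus I}(f_{s_0})\prod_{i\in I}f(r_i-s_i)\geq0.
\]
By M\"obius inversion, $\pi_f(I)=\sum_{J\supset I}\eta_f(J)$. If $\tilde f$ is also ribbon-positive, then $\pi_{f\tilde f}=\pi_f\pi_{\tilde f}$. The minor belonging to $f\tilde f$ is therefore
\[
\sum_{J,J'}\eta_f(J)\eta_{\tilde f}(J')\sum_{I\subset J\cap J'}(-1)^{|I|}=\sum_{J\cap J'=\emptyset}\eta_f(J)\eta_{\tilde f}(J')\geq0.
\]

\emph{Powers.} Every $\gamma\geq2$ is a sum of numbers in $[2,4]$. By the first part and by continuity, we may assume that $2<\gamma<4$ and that $s_0<s_1<r_1<s_2<r_2<\cdots$. Put $r_0=s_0$. Let $P_j(x)$ be the minor of the kernel $(r-s)_+^\gamma$ with rows $r_1,\dots,r_j,x$ and columns $s_0,\dots,s_j$. Then $P_0(x)=(x-s_0)_+^\gamma$, and expansion along the last column gives
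\begin{equation}\label{P}
P_j(x)=P_{j-1}(r_j)\,(x-s_j)_+^\gamma-(r_j-s_j)^\gamma P_{j-1}(x).
\end{equation}
We show by induction that $P_j>0$ on $(r_j,\infty)$. Assume this for all indices below $j$, where $j\geq1$. By \eqref{P}, it suffices to prove that $\chi(x)=P_{j-1}(x)/(x-s_j)^\gamma$ is strictly decreasing on $(s_j,\infty)$. As $\chi(x)\to+\infty$ when $x\downarrow s_j$, it is enough to show that $\chi'$ has no zero.

Suppose that $\chi'(T)=0$, and form $P_j$ with $r_j=T$. Then $P_j(T)=P_j'(T)=0$. Write $P_j(x)=\sum_{i=0}^ja_i(x-s_i)_+^\gamma$. By \eqref{P}, the terms with index at most $i$ add up to $C_iP_i(x)$ for a constant $C_i\neq0$. For $1\leq i\leq j$ this gives
\[
a_i=C_iP_{i-1}(r_i),\qquad P_j(s_i)=-C_i(r_i-s_i)^\gamma P_{i-1}(s_i).
\]
The induction hypothesis yields $a_iP_j(s_i)<0$. Since $P_j(s_0)=0$, we conclude that
\begin{equation}\label{neg}
\sum_{i,l}a_ia_l|s_i-s_l|^\gamma=2\sum_ia_iP_j(s_i)<0.
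\end{equation}

Now put $x_i=1/(T-s_i)$ and $b_i=a_i(T-s_i)^\gamma$. The double zero at $T$ says that $\sum_ib_i=\sum_ib_ix_i=0$, and the left side of \eqref{neg} equals $\sum_{i,l}b_ib_l|x_i-x_l|^\gamma$. This sum is nonnegative, by the classical conditional positive definiteness of $|x|^\gamma$ \cite{micchelli}. Indeed, for $2<\gamma<4$ there is a constant $c_\gamma>0$ with
\[
|x|^\gamma=c_\gamma\int_0^\infty\Bigl(\cos\xi x-1+\frac{\xi^2x^2}2\Bigr)\frac{d\xi}{\xi^{1+\gamma}},
\]
and the two constraints on the $b_i$ remove the polynomial terms, so that
\[
\sum_{i,l}b_ib_l|x_i-x_l|^\gamma=c_\gamma\int_0^\infty\Bigl|\sum_lb_le^{\mathrm i\xi x_l}\Bigr|^2\frac{d\xi}{\xi^{1+\gamma}}\geq0.
\]
This contradicts \eqref{neg} and proves the lemma. \qed

\end{document}
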